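# FINITELY MANY TEMPLATES FOR TSP HYPERGRAPH CUTS WITH A BOUNDED RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many of the cuts used on the symmetric traveling salesman problem have the form $\sum_{S\in\mathcal F}(x(S,V-S)-2)\ge 2k$. Such an inequality is valid when every tour leaves at least $k$ gaps in the sets of $\mathcal F$. Applegate, Bixby, Chvátal, and Cook deduced from Tucker's theorem on consecutive ones that, for $k=1$, all of these inequalities follow from the subtour constraints and the combs with three teeth.

We prove the corresponding theorem for every $k$. Among the families that force $k$ gaps, only finitely many are minimal under deleting sets, deleting cities, and uncrossing. Hence, over the subtour polytope, every valid inequality of this form is implied by one with the same right-hand side and at most $N(k)$ sets, however many cities there are. For each fixed $k$, these inequalities can be separated exactly in polynomial time over the subtour polytope.

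Our $N(k)$ is enormous. By a separate argument, we give an algorithm with running time $n^{O(k)}$, times a polynomial in the input size, that finds a cut whenever a point of the subtour polytope on $n$ cities violates one of these inequalities. The cut it finds may have fractional coefficients.

## 1 INTRODUCTION

A *tour* through a set $V$ of $n$ cities is a cyclic ordering of $V$, and its *steps* are its pairs of consecutive cities. The cutting-plane method looks for a cheapest tour by solving a linear relaxation, finding a *cut* (an inequality that the solution violates and all tours satisfy), and starting over. Cuts are usually sought by *template*: one fixes a pattern of sets, such as a comb, and searches for a violated copy of it. This raises the question of how much a finite stock of templates can achieve.

Let $x$ be a vector indexed by the pairs of cities. For disjoint sets $S,T$, let $x(S,T)$ be the sum of $x$ over the pairs with one city in each. The *deficiency* of a nonempty proper subset $S$ of $V$ is
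$$\delta_x(S)=x(S,V-S)-2.$$
The *subtour polytope* consists of the nonnegative $x$ for which all deficiencies are nonnegative and those of single cities are zero. We identify tours with their incidence vectors. If a tour $\sigma$ visits $S$ in $g+1$ runs, then $S$ has $g$ *gaps* and $\delta_\sigma(S)=2g$. When $g=0$, we call $S$ an *arc* of $\sigma$.

A *hypergraph* $\mathcal H$ is a set of cities with a family of nonempty proper subsets, its *edges*; repetitions are allowed. We do not distinguish an edge from its complement, and we call these two sets its *sides*. Following Applegate, Bixby, Chvátal, and Cook [1], we write $\mathcal H\circ x$ for the sum of $\delta_x(S)$ over the edges $S$, and $\mu(\mathcal H)$ for the minimum of $\mathcal H\circ\sigma$ over the tours $\sigma$. For a positive integer $k$, an *inequality of level $k$* is
$$\mathcal H\circ x\ge 2k,\qquad\text{where }\mu(\mathcal H)\ge 2k. \tag{1.1}$$
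Combs and clique trees with $2k+1$ teeth have level $k$. In fact every rational inequality that is valid for tours, and does not hold throughout the subtour polytope, can be written at some level: use the degree equations and the identity $\delta_x(\{u,v\})=2-2x_{uv}$.

Fixing the level puts no limit on the size of $\mathcal H$. Take disjoint nonempty sets $A_1,\dots,A_m$ that do not cover $V$, with $m\ge 3$, and let the edges be the sets $A_i\cup A_{i+1}$, with subscripts modulo $m$. This ring has $\mu=2$, and removing any edge brings $\mu$ down to zero.

Level one is nevertheless understood. Tucker [21] described the minimal families without the consecutive ones property; they include several infinite series, the rings among them. Theorems 6.2 and 6.3 of [1] show that all of them reduce to subtour constraints and to a single template, the comb with three teeth. We show that a similar collapse takes place at every level.

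Sets $A,B$ *cross* if their four *corners* $A\cap B$, $A-B$, $B-A$, $V-(A\cup B)$ are nonempty. A *minor* of a hypergraph is the result of any sequence of the following operations:

- delete an edge;
- delete a city, discarding the edges that are left with an empty side;
- *uncross* two crossing edges $A,B$, that is, replace them by $A\cap B,\ A\cup B$ or by $A-B,\ B-A$.

**THEOREM 1.1** *For every positive integer $k$ there is a finite list of hypergraphs, computable from $k$, such that $\mu(\mathcal H)\ge 2k$ if and only if $\mathcal H$ has a minor isomorphic to a member of the list.* □

For $k=1$, the results just quoted amount to a list with two members: the ring with three edges on four cities, and the comb with three teeth on six cities. Theorem 1.1 has the following consequences for cuts.

**THEOREM 1.2** *There is a computable function $N$ such that, for every positive integer $k$:*

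*(i) If $\mu(\mathcal H)\ge 2k$, then some hypergraph $\mathcal H'$ on the same cities, with at most $N(k)$ edges, has $\mu(\mathcal H')\ge 2k$ and satisfies $\mathcal H'\circ x\le\mathcal H\circ x$ throughout the subtour polytope.*

*(ii) If $n>2^{N(k)}$, then every facet of the convex hull of tours that is defined by an inequality of level $k$ is defined by one with at most $N(k)$ edges.*

*(iii) For fixed $k$, there is a polynomial-time algorithm that, given a rational $x$ in the subtour polytope, returns an inequality of level $k$ violated by $x$ or reports that there is none.* □

Our bound on $N(k)$ is a tower of four exponentials, and it appears in the exponent of the running time in (iii). The exponent can be made linear in $k$ if we accept cuts with fractional coefficients.

**THEOREM 1.3** *There is an algorithm that, given a positive integer $k$ and a rational $x$ in the subtour polytope, runs in time $n^{O(k)}$ times a polynomial in the size of $x$, and either returns a cut or certifies that $x$ satisfies every inequality*
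$$\sum_{S\in\mathcal F}w_S\,\delta_x(S)\ge b \tag{1.2}$$
*that is valid for all tours and has real coefficients $w_S\ge 1$ and $b\le 2k$. The cut returned has the form (1.2), but its coefficients are only guaranteed to be nonnegative.* □

The closest separation results are those of Carr. They treat clique tree and bipartition inequalities with a fixed number of handles and teeth [5], and classes lifted from one fixed inequality [6]. In both, the template is bounded from the start. Other polynomial-time algorithms restrict the teeth [19, 9] or require $x$ to have a planar support [17, 7]. Finet and Drouin-Touchette [8] have shown that detecting a violated comb is NP-complete when the number of teeth is unrestricted. The local cuts of [2] dispense with templates by shrinking $x$ to a few cities. Theorem 1.2(i) shows that, for a violated inequality of level $k$, some shrinking to at most $2^{N(k)}$ cities reveals a cut. For the stable set polytope, a finiteness theorem in the same spirit is due to Lipták and Lovász [18].

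Section 2 derives Theorem 1.2 from Theorem 1.1, which is proved in Sections 3 and 4. The plan of that proof comes from the theory of graph minors [20, 16]: a minimal obstruction has a long chain of small separations, and two well-linked separations that behave alike allow the part between them to be cut out. Sections 5 and 6 prove Theorem 1.3.

## 2 MINORS AND TEMPLATES

In this section we relate minors to cuts and collect some tools. If $A$ and $B$ cross, then
$$\delta_x(A)+\delta_x(B)=\delta_x(A\cap B)+\delta_x(A\cup B)+2x(A-B,B-A). \tag{2.1}$$
Complementing $B$ gives the identity for the other way of uncrossing. We call the corners $A-B$ and $B-A$ *opposite*, and likewise the other two. In the subtour polytope, (2.1) shows that every corner has deficiency at most $\delta_x(A)+\delta_x(B)$. It also shows that
$$\text{no step of a tour joins opposite corners of two crossing arcs of that tour.} \tag{2.2}$$

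**LEMMA 2.1** *Let $\mathcal G$ be a minor of $\mathcal H$. Then $\mu(\mathcal G)\le\mu(\mathcal H)$. Moreover, some $\mathcal H'$ on the cities of $\mathcal H$, with as many edges as $\mathcal G$, has $\mu(\mathcal H')\ge\mu(\mathcal G)$ and satisfies $\mathcal H'\circ x\le\mathcal H\circ x$ throughout the subtour polytope.*

PROOF. Deleting an edge or uncrossing does not increase $\mathcal H\circ x$ at any point of the subtour polytope, and skipping a city creates no gaps in a tour. This proves the first assertion.

To obtain $\mathcal H'$, perform the operations that lead to $\mathcal G$ on the full subsets of $V$, discarding the same edges but keeping all the cities. This is possible because sets cross whenever their traces on the remaining cities do. Then $\mathcal G$ arises from $\mathcal H'$ by deleting cities. □

The *atoms* of a family of sets are the classes of cities that belong to the same members. The value of $\mu$ is unchanged if we keep only one city in each atom ([1], Lemma 7.2). We shall also use the following fact about a point $x$ of the subtour polytope and a positive integer $j$:
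$$\text{up to complementation, at most } n^{j+2}\text{ sets have }\delta_x(S)\le j. \tag{2.3}$$
This is the bound of Karger and Stein [13] on near-minimum cuts. The sets can be listed in polynomial time per set [22].

PROOF OF THEOREM 1.2 FROM THEOREM 1.1. Let $N(k)$ be the largest number of edges in a member of the list. Lemma 2.1 gives (i).

For (ii), let $\mathcal H\circ x\ge 2k$ define a facet and take $\mathcal H'$ from (i). Every tour in the facet has $\mathcal H'\circ\sigma=2k$, so it suffices to show that $\mathcal H'\circ\sigma$ is not constant over all tours. Some atom of $\mathcal H'$ holds two cities $u,u'$. Represent every edge by its side avoiding them. Since $\mu(\mathcal H')>0$, one of these sides holds two cities $v,v'$. In a tour $\dots uv\dots u'v'\dots$, replace the steps $uv,u'v'$ by $uu',vv'$. This lowers one deficiency and raises none.

For (iii), list by (2.3) all hypergraphs with at most $N(k)$ edges and $\mathcal H'\circ x<2k$, and compute $\mu$ for each of them on its atoms. □

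Call $\mathcal H$ *$k$-critical* if $\mu(\mathcal H)\ge 2k$ and every single operation brings $\mu$ below $2k$. Uncrossing strictly decreases $\sum_S|S|\,|V-S|$, so there is no infinite sequence of operations. Hence $\mu(\mathcal H)\ge2k$ if and only if $\mathcal H$ has a $k$-critical minor. To prove Theorem 1.1, we have to bound the size of $k$-critical hypergraphs.

**LEMMA 2.2** *Let $\mathcal H$ be $k$-critical.*

*(a) In some tour, all but at most $k$ edges are arcs.*

*(b) For any two crossing edges and either pair of their opposite corners, some tour has a step between these corners and has all but at most $k-1$ of the other edges as arcs.*

*(c) No edge occurs more than $k$ times.*

PROOF. Delete an edge and take a tour with at most $k-1$ gaps in the remaining edges. This proves (a). If $k$ copies of the deleted edge remained, that edge would be an arc of the tour, giving $\mu(\mathcal H)<2k$. This proves (c).

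For (b), choose sides so that the corners are $A-B$ and $B-A$. After $A,B$ are replaced by $A\cap B,A\cup B$, some tour $\sigma$ has at most $k-1$ gaps. Since $\mathcal H\circ\sigma\ge2k$, (2.1) gives $\sigma(A-B,B-A)>0$. □

The places between consecutive cities of a tour $\tau$ are its *joints*. Each arc has two distinct joints as its *ends*, and these determine it up to complementation. Two arcs cross if and only if their four ends are distinct and alternate around $\tau$.

**LEMMA 2.3** *Let $S_0,\dots,S_t$ be arcs of a tour, each crossing the next, and let $x$ lie in the subtour polytope. Every arc from an end of $S_0$ to an end of $S_t$ has deficiency at most $\sum_i\delta_x(S_i)$.*

PROOF. We use induction on $t$. Let the arc join an end $p$ of $S_0$ to an end $c$ of $S_t$. If $p$ is an end of $S_t$, as it is when $t=0$, then the arc is $S_t$ or its complement. Otherwise $S_t$ separates $p$ from an end $q$ of $S_{t-1}$. The arc $pq$ then crosses $S_t$, and $pc$ is, up to complementation, one of their corners. □

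## 3 CHORDS AND CELLS

In this section and the next, $\mathcal H$ is a $k$-critical hypergraph on a set $V$ of $n$ cities, and $\tau$ is a tour given by Lemma 2.2(a). Arcs and joints are those of $\tau$ unless another tour is named. The edges that are arcs will be called *chords*. The others, at most $k$ in number, will be called *strays*. The *order* of an arc is the number of chords that cross it.

**THEOREM 3.1** *There are distinct arcs $J_1\subset\dots\subset J_m$, each of order at most $12k+4$, with $3^{m-1}\ge n-1$.* □

We work in a picture. Put the cities on a circle in the order $\tau$, so that the joints become open stretches of the circle. In each joint, choose one point for each chord that ends there. Choose all these points in general position, and draw each chord as a segment between two of them.

Assign the points of each joint to its chords so that the total length is least. Two segments that end in the same joint are then disjoint, since otherwise exchanging their ends would reduce the total length. Thus two segments meet if and only if their chords cross, and no three have a common point.

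The segments divide the disc into *cells*. The cities and the endpoints of segments are the *marks*. They divide the circle into *slots*.

**LEMMA 3.1** *Every cell is separated from some slot by at most $3k$ chords.*

PROOF. A cell with no crossing point on its boundary borders on a slot. So consider a cell whose boundary includes the crossing point $z$ of chords $S,S'$. Identify every other chord with its *far side*, the set of cities that its segment separates from $z$. Two far sides that do not cross are nested or disjoint. Say that a chord *covers* a joint if its far side holds both cities next to that joint.

It suffices to find a joint $p$ covered by at most $3k-2$ chords other than $S,S'$. At most $3k$ chords with no end in $p$ will then separate our cell from $p$. The chords that do end in $p$ are pairwise disjoint, and every region into which they divide the disc meets $p$. So $p$ contains a slot that none of them separates from the cell.

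Suppose then that every joint is covered by at least $3k-1$ chords other than $S,S'$. Let $\sigma_1,\sigma_2$ be the tours that Lemma 2.2(b) gives for the two pairs of opposite corners of $S,S'$. Let $\mathcal G$ consist of the other chords that are arcs of both tours. Every joint is covered by at least $k+1$ members of $\mathcal G$. Call a member *maximal* if its far side is properly contained in no other. Then
$$\text{a member of }\mathcal G\text{ that covers an end of a maximal member crosses that member,} \tag{3.1}$$
because the two far sides meet and neither contains the other.

Let $\mathcal K$ be a component of the crossing graph of $\mathcal G$ that includes a maximal member. By (3.1), both ends of a maximal member of $\mathcal K$ are covered by maximal members of $\mathcal K$. Moving around the circle, we see that every joint is covered by a maximal member of $\mathcal K$.

Call a joint *busy* if a member of $\mathcal K$ ends there. By Lemma 2.3, applied with $x=\sigma_1$ and $x=\sigma_2$, every arc between two busy joints is an arc of both tours. If $uv$ is a step of either tour, it follows that one of the two ways from $u$ to $v$ around the circle passes at most one busy joint. Otherwise four busy joints would contradict (2.2).

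Hence, in each pair of opposite corners of $S,S'$, one corner has at most one busy joint, its two ends included. These two corners are adjacent. So the joints along one side of $S$ or $S'$, ends included, form a set $P$ with at most two busy joints. A member of $\mathcal G$ that covers a joint of $P$ must have an end in $P$. Otherwise it would separate $z$ from both endpoints of a segment through $z$.

Take a maximal member of $\mathcal K$ that covers a joint of $P$, and let $p\in P$ be an end of it. Let $\mathcal X$ consist of the members of $\mathcal G$ that cover $p$. By (3.1) they belong to $\mathcal K$, and so they all end at the second busy joint $q$ of $P$. One of them is maximal. By the same argument, the members of $\mathcal G$ that cover $q$ all end at $p$; call their family $\mathcal Y$. Each of $\mathcal X,\mathcal Y$ has at least $k+1$ members.

Any $X\in\mathcal X$ and $Y\in\mathcal Y$ meet and are not nested. So they cross, and $X\cap Y$ is an arc with ends $p,q$. A far side contains at most one of the two such arcs, so $X\cap Y$ is the same arc for all choices of $X,Y$. It follows that $\mathcal X$ is nested and so is $\mathcal Y$. For smallest members $X_0,Y_0$, we therefore have
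$$X_0-Y_0\subseteq X-Y,\qquad Y_0-X_0\subseteq Y-X\qquad(X\in\mathcal X,\ Y\in\mathcal Y).$$
By Lemma 2.2(b), some tour has a step between $X_0-Y_0$ and $Y_0-X_0$, and at most $k-1$ other edges fail to be its arcs. Some $X\in\mathcal X$ and some $Y\in\mathcal Y$ are thus arcs of this tour, contradicting (2.2). □

PROOF OF THEOREM 3.1. For distinct slots $p,q$, the *span* $[p,q]$ is the part of the circle running clockwise from $p$ to $q$. Its *width* is the number of chords with exactly one endpoint in it. If its cities form an arc, then the order of that arc is at most the width.

We claim that a span $[p,q]$ with at least two marks and width at most $12k+4$ can be divided into two or three spans of width at most $12k+4$.

Choose a slot $m$ strictly between $p$ and $q$ so that each of $[p,m]$ and $[m,q]$ holds at most $6k+2$ endpoints of the chords counted in the width. Define three sets of slots:

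- $A$ runs from $q$ to $p$, both included;
- $B$ runs from just after $p$ to $m$, with $m$ included;
- $C$ runs from $m$ to just before $q$, with $m$ included.

For each set, take the union of the closed cells that are separated from one of its slots by at most $3k$ chords. By Lemma 3.1, these three closed sets cover the disc. When the disc is viewed as a triangle, each of them contains its own side. By the lemma of Knaster, Kuratowski, and Mazurkiewicz [15], they have a common point.

Cells whose closures meet are separated by at most two chords. So there are slots $a\in A$, $b\in B$, $c\in C$, any two of which are separated by at most $6k+2$ chords. Divide the span into $[p,b]$, $[c,q]$, and, if $b\ne c$, $[b,c]$. The last has width at most $6k+2$. A chord with exactly one endpoint in $[p,b]$ either has its other endpoint in $[b,q]$, and then separates $a$ from $b$, or is counted in the width of $[p,q]$. There are at most $6k+2$ of each kind. The same holds for $[c,q]$, and the claim is proved.

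Begin with a span that holds all the marks except one city; its width is zero. Divide it repeatedly, always keeping a piece with the most cities, until only one mark is left. Each division keeps at least a third of the cities. The distinct sets of cities encountered form the required chain. □

## 4 THREADS AND PROFILES

We now show that the chain of Theorem 3.1 cannot be long.

**THEOREM 4.1** *The length of a chain of distinct nested arcs of order at most $h$ is bounded by a computable function of $k$ and $h$.* □

Given an arc $J$, we sort the chords into three kinds. Its *threads* are the chords that cross $J$. Each has an *inner end* strictly inside $J$ and an *outer end* strictly outside. Its *inner chords* are those with a side contained in $J$. The rest are its *outer chords*, and each of them has a side disjoint from $J$. We identify inner and outer chords with these sides.

Arcs $J\subset J'$ are *linked* if they have the same order $w$ and every arc between them has order at least $w$.

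**LEMMA 4.1** *Let $J\subset J'$ be linked. By uncrossing chords, one can make the threads of $J$ keep their inner ends and take over the outer ends of the threads of $J'$, one each. The inner chords of $J$ and the outer chords of $J'$ are left untouched. The sequence of operations depends only on the outer chords of $J$ and the outer ends of its threads.*

PROOF. Let $J$ run from joint $p$ to joint $q$, and let $J'$ run from $p'$ to $q'$. Order the joints that are not strictly inside $J$, starting at $p$ and moving away from $J$:
$$p\preceq\dots\preceq p'\prec\dots\prec q'\preceq\dots\preceq q.$$
Let $L$ consist of the joints from $p$ to $p'$, and $R$ of those from $q'$ to $q$. The arcs between $J$ and $J'$ correspond to the pairs $\ell r$ with $\ell\in L$, $r\in R$. We maintain the invariant that each such pair is crossed by at least $w$ chords.

Suppose a thread has inner end $i$ and outer end $a\in L$. It does not cross $aq$, so some chord other than a thread does. The ends $b,c$ of that chord satisfy $b\prec a\prec c\prec q$. Among all chords with $b\prec a\prec c$, choose one with $c$ earliest. Uncross $ia$ and $bc$ into the thread $ic$ and the chord $ba$. To check the invariant for $\ell r$, we distinguish three cases.

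*Case 1: $c\prec r$.* The old pair of chords and the new pair cross $\ell r$ equally often: once if $\ell\preceq b$, twice if $b\prec\ell\prec a$, once if $a\preceq\ell\prec c$, and not at all otherwise.

*Case 2: $r\preceq c$ and $a\preceq\ell$.* Neither old chord crosses $\ell r$.

*Case 3: $r\preceq c$ and $\ell\prec a$.* At least $w$ chords cross $ar$, and neither $ia$ nor $bc$ is among them. By the choice of $c$, none of them has an end preceding $a$. So they all cross $\ell r$.

An outer end in $R$ is treated symmetrically. Uncrossing cannot go on forever, so eventually all $w$ threads end strictly outside $J'$.

Each chord used had an end strictly inside $J'$, so no outer chord of $J'$ was touched. Neither was any inner chord of $J$. Uncrossing only redistributes ends among chords. Apart from the ends of outer chords of $J'$, the only ends strictly outside $J'$ were the outer ends of its $w$ threads. These are therefore the ends that our threads now hold. □

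Next we record a bounded amount of information about the inside of an arc $J$ whose threads have been numbered. Represent each thread by the side that holds the clockwise first city of $J$. Number the strays and fix a side of each, once and for all. Let $s$ be the total number of threads and strays. The *signature* of a city is the vector in $\{0,1\}^s$ that records its membership in these sets. The *length* of a step is the Hamming distance between the signatures of its cities.

A *cover* of $J$ is a sequence of disjoint nonempty paths whose union is $J$. Its *cost* is the total length of its steps, plus $2(\nu-1)$ for each inner chord that it visits in $\nu$ runs. Its *record* consists of its cost and, for each path in turn, the signatures of the first and last city. The *profile* of $J$ is the set of records of covers with at most $4^s$ paths and cost at most $2k+2s$.

For arcs of order at most $h$ we have $s\le h+k$. So the number of possible profiles has a computable bound $T=T(k,h)$.

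**LEMMA 4.2** *Let $J_1\subset\dots\subset J_m$ be distinct arcs of order at most $h$, each linked to the next. Then $m\le T$.*

PROOF. Number the threads of $J_1$ arbitrarily. Give each thread of $J_{i+1}$ the number of the thread of $J_i$ that takes over its outer end in Lemma 4.1. It suffices to show that the resulting profiles are distinct. Suppose that $J_i$ and $J_j$ have the same profile, with $i<j$.

Apply Lemma 4.1 to $J_i,J_{i+1}$. The outer chords of $J_{i+1}$ and the outer ends of its threads are now the same as in $\mathcal H$. So we may continue with the operations for $J_{i+1},J_{i+2}$, and so on up to $J_j$. Then delete all edges except the inner chords of $J_i$, the outer chords of $J_j$, the threads, and the strays. Finally, delete the cities of $J_j-J_i$.

The result is a minor $\mathcal G$ with fewer cities, so $\mu(\mathcal G)<2k$. In $\mathcal G$, the cities of $J_i$ have the signatures defined by $J_i$, and the cities outside $J_j$ have those defined by $J_j$.

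Among the optimal tours for $\mathcal G$, choose $\sigma$ with the fewest steps leaving $J_i$, and orient it. Suppose that two steps $uv$ and $u'v'$ leave $J_i$, that $u,u'$ have equal signatures, and that $v,v'$ do too. Replacing these steps by $uu'$ and $vv'$ gives a tour that leaves $J_i$ less often. It raises no deficiency: the new steps have length zero, inner chords contain neither $v$ nor $v'$, and outer chords contain neither $u$ nor $u'$. This contradicts the choice of $\sigma$. So $\sigma$ induces a cover of $J_i$ with at most $4^s$ paths.

We have
$$\sum_{S\text{ inner}}\delta_\sigma(S)+\sum_{S\text{ outer}}\delta_\sigma(S)+(\text{total length of }\sigma)-2s\ \le\ \mathcal G\circ\sigma\ <\ 2k. \tag{4.1}$$
(The first inequality is an equation unless a stray was discarded; a discarded stray contributes $-2$ on the left.) Hence the cover costs at most $2k+2s$, and $J_j$ has a cover with the same record.

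Substitute the paths of that cover for the paths of $\sigma$ in $J_i$. This gives a tour $\sigma'$ through $V$ for which $\mathcal H\circ\sigma'$ equals the left-hand side of (4.1), contradicting $\mu(\mathcal H)\ge2k$. □

PROOF OF THEOREM 4.1. Let $M(w)$ be the greatest length of a chain of distinct arcs of order at most $w$, with $M(-1)=0$. For $0\le w\le h$, take a longest such chain. No arc of order at most $w$ lies strictly between two consecutive members, so consecutive members of order $w$ are linked.

At most $M(w-1)$ members have smaller order. They divide the others into at most $M(w-1)+1$ runs, each of length at most $T$ by Lemma 4.2. Thus $M(w)+1\le(T+1)(M(w-1)+1)$, and $M(h)<(T+1)^{h+1}$. □

PROOF OF THEOREM 1.1. Theorems 3.1 and 4.1 give a computable bound on the number $n$ of cities of a $k$-critical hypergraph. By Lemma 2.2(a) and (c), it has at most $k\binom n2+k$ edges. So there are finitely many $k$-critical hypergraphs up to isomorphism, and exhaustive search finds them all. □

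## 5 A SHORT LIST OF TOURS

The proof of Theorem 1.1 began with a tour in which nearly all the edges of $\mathcal H$ are arcs. A separation algorithm has to find such a tour without knowing $\mathcal H$. From now on, $x$ is a rational point of the subtour polytope and $\delta=\delta_x$.

**THEOREM 5.1** *In polynomial time, one can construct a list of tours with the following property: for every family $\mathcal F$, some tour on the list has all but at most $60\sum_{S\in\mathcal F}\delta(S)$ members of $\mathcal F$ as arcs.* □

The proof slices the crossing graph of the sets of small deficiency at a random offset, in the manner of Klein, Plotkin, and Rao [14]. The circular structure of such sets was studied by Benczúr and Goemans [3]. We need only two obstructions, which also occur there and in Section 6 of [1].

Say that $R$ *splits* $A$ if $A\cap R$ and $A-R$ are both nonempty. In that case $x(A\cap R,A-R)\ge1-\delta(A)/2$. So if $R$ splits each of three disjoint sets $A_1,A_2,A_3$, then
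$$\delta(R)+\tfrac12\big(\delta(A_1)+\delta(A_2)+\delta(A_3)\big)\ge1. \tag{5.1}$$
Next, suppose that $S_1,S_2,S_3$ have four atoms, any two of which are separated by exactly two of the sets. Comparing coefficients, the boundaries of the three sets weigh at least as much as those of the four atoms. So
$$\delta(S_1)+\delta(S_2)+\delta(S_3)\ge2. \tag{5.2}$$

Fix a city $r$ and represent every set by its side avoiding $r$. Put $\Delta=1/60$, and call $S$ *light* if $\delta(S)<\Delta$.

A *string* is a sequence $B_1,\dots,B_m$ of disjoint nonempty subsets of $V-\{r\}$, its *beads*. Its *segments* are the unions of consecutive beads. Its *knots* are the $m+1$ places before, between, and after the beads. It is an *$\alpha$-string* if all its segments have deficiency at most $\alpha$. Segments are arcs of any tour that lists the beads consecutively, so Lemma 2.3 applies to them.

**LEMMA 5.1** *Let $\alpha\le33\Delta$, and let a light set $S$ cross a segment of an $\alpha$-string with union $U$. By splitting beads and possibly attaching $S-U$ at one end, one can obtain an $(\alpha+\delta(S))$-string that has $S$ as a segment. Its only new knots are ends of $S$.*

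PROOF. Write $P_t=B_1\cup\dots\cup B_t$ and $Q_t=B_t\cup\dots\cup B_m$. Let $B_i$ and $B_j$ be the first and last beads that meet $S$. If $i<t<j$, then $B_t\subseteq S$; otherwise $P_t,Q_t,S$ would contradict (5.2).

If $S\subseteq U$, then $i<j$, and it suffices to split $B_i$ and $B_j$ where necessary. So let $S\not\subseteq U$. If $S$ contains every bead before $B_j$, attach $S-U$ at the front and split $B_j$ if necessary. If $S$ contains every bead after $B_i$, do the mirror image.

One of these two alternatives holds. Suppose both fail. If $i<j$, then $S$ splits $P_i$, $Q_j$, and $V-U$, contradicting (5.1). If $i=j$, then $1<i<m$, and $P_i,Q_i,S$ contradict (5.2).

A new segment other than $S$ joins an end of $S$ to an old knot $p$ that is not an end of $S$. Since $S$ crosses an old segment, it separates $p$ from some old knot. Thus it crosses an old segment ending at $p$, and Lemma 2.3 gives the bound. □

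PROOF OF THEOREM 5.1. Form the crossing graph of the light sets; by (2.3), it has polynomial size. Let the length of a path be the total deficiency of its sets, and let $d(A,B)$ be the least length of a path from $A$ to $B$. In each component, choose an inclusionwise maximal set as the *source*, and put $f(S)=d(\text{source},S)$.

For sets $A\subseteq B$ in one component, we have
$$d(A,B)\le f(A)-f(B)+3\Delta. \tag{5.3}$$
This is clear if $B$ is the source. Otherwise, on a shortest path from the source to $A$, the first set contained in $B$ has a predecessor $Z$, and $Z$ crosses $B$. Then $f(B)\le f(Z)+\Delta$ and $d(A,B)\le f(A)-f(Z)+2\Delta$, which gives (5.3).

Assign to $S$ the interval $[f(S)-\delta(S),f(S)]$. The intervals of crossing sets intersect. Choose $\theta$ uniformly in $[0,\Delta)$, and *keep* the light sets whose intervals avoid $\theta+\Delta\mathbb Z$. Any set $S$, light or not, fails to be kept with probability at most $60\,\delta(S)$.

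We claim that every connected family $\mathcal K$ of kept sets consists of segments of a $16\Delta$-string that has union $U=\bigcup\mathcal K$ and whose knots are all ends of members of $\mathcal K$. This is trivial for a single set. For a larger family, induction and Lemma 5.1 give such a string with $17\Delta$ in place of $16\Delta$. In particular, $\delta(U)\le17\Delta$. We first show that
$$d(S,S')\le16\Delta\qquad\text{for all }S,S'\in\mathcal K. \tag{5.4}$$

The intervals of the members of $\mathcal K$ lie in one window $(\rho,\rho+\Delta)$. If $\rho<\Delta$, paths through the source prove (5.4). So let $\rho\ge\Delta$. The source then neither belongs to $\mathcal K$ nor crosses a member of it.

For $S\in\mathcal K$, let $Q(S)$ be the first set on a shortest path from the source to $S$ that belongs to $\mathcal K$ or crosses a member of it. Then $\rho<f(Q(S))<\rho+\Delta$ and $d(Q(S),S)\le2\Delta$.

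No earlier set on the path is contained in a member of $\mathcal K$, since the first such set would have a predecessor crossing that member. So the predecessor of $Q(S)$ contains or avoids each member. As $\mathcal K$ is connected, it contains $U$ or avoids $U$. Since $Q(S)$ crosses its predecessor, $Q(S)\not\subseteq U$. Hence $U$ splits $Q(S)$.

If $Q(S)$ and $Q(S')$ meet, then they cross or are nested. Using (5.3) in the nested case, their distance is at most $4\Delta$, and so $d(S,S')\le8\Delta$. By (5.1), no three of the sets $Q(S)$ are pairwise disjoint. So if $d(S,S')>8\Delta$, then every member of $\mathcal K$ is within $8\Delta$ of $S$ or of $S'$. As $\mathcal K$ is connected, a member of the first kind equals or crosses a member of the second kind. This proves (5.4).

Now take two knots of our string, ends of $S$ and $S'$ respectively. Use Lemma 5.1 to insert the sets of a shortest path from $S$ to $S'$ one at a time. By (5.4), the parameter $\alpha$ never exceeds $33\Delta$. Lemma 2.3 then shows that the segment between the two knots has deficiency at most $16\Delta$. The claim follows.

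A family has the consecutive ones property whenever each of its overlap components does [10]. For sets avoiding $r$, overlapping is the same as crossing. So all the kept sets are arcs of one tour, which the algorithm of Booth and Lueker [4] finds.

As $\theta$ varies, only polynomially many families of kept sets occur. List one tour for each. Averaging over $\theta$ proves the theorem. □

## 6 FINDING CUTS: ALL TEMPLATES AT ONCE

The algorithm of Theorem 1.3 guesses a tour $\tau$ from the list, guesses the few sets that are not its arcs, and lets a linear program choose all the coefficients. Checking the validity of a proposed inequality is then a special TSP, which the next lemma solves. The exchange step in its proof goes back to Kalmanson [12].

**LEMMA 6.1** *Let $\tau$ be a tour and $\mathcal E$ a nonempty family of nonempty proper subsets of $V$. Let nonnegative rational weights $w_S$ be given on the arcs of $\tau$ and the members of $\mathcal E$. In time $n^{O(s)}$ times a polynomial in the input size, one can minimize $\sum w_S\delta_\sigma(S)$ over the tours $\sigma$ with at most $s$ steps between different atoms of $\mathcal E$.*

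PROOF. Up to a constant, the objective is the cost of $\sigma$, where a step costs the total weight of the sets that separate its cities. Put the cities on a circle in the order $\tau$. Among the optimal tours, take one of least Euclidean length.

No two of its steps inside one atom cross. Indeed, suppose that the tour is $\dots ab\dots cd\dots$, with all four cities in one atom and $ab$ crossing $cd$. Replacing these diagonals by the sides $ac,bd$ shortens the tour. It leaves the steps between atoms unchanged, and it raises the deficiency of no arc of $\tau$ and no member of $\mathcal E$.

We may assume $s\le n$. Try every set $F$ of at most $s$ steps between atoms, and call their cities *terminals*. Within each atom we need a noncrossing forest that brings all degrees up to two. Whether these forests and $F$ form a tour depends only on which terminals share a component. So it suffices to find a cheapest forest for each atom and each partition of its terminals.

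Let the atom be $a_1,\dots,a_m$ in circular order. For $i<j$, consider the noncrossing forests on $a_i,\dots,a_j$ with the required degrees at $a_{i+1},\dots,a_{j-1}$ and degrees at most two at $a_i,a_j$. Classify them by these last two degrees and by the partition that their components induce on $a_i$, $a_j$, and the terminals in between. There are $s^{O(s)}$ classes.

If $j>i+1$, remove $a_ia_j$ from such a forest if it is present. Let $a_t$ be the last remaining neighbor of $a_i$, or let $t=i+1$ if there is none. No step passes over $a_t$, so the forest is the union of one on $a_i,\dots,a_t$ and one on $a_t,\dots,a_j$. Dynamic programming on $j-i$ therefore finds a cheapest forest in each class. Finally, try the $s^{O(s)}$ combinations of partitions. □

PROOF OF THEOREM 1.3. Consider every tour $\tau$ on the list of Theorem 5.1, and every nonempty family $\mathcal E$ of fewer than $120k$ sets with total deficiency below $2k$.

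There are $n^{O(k)}$ such families, and they can be listed within the stated time. Indeed, the integers $j_S=\lfloor\delta(S)\rfloor+1$ sum to at most $122k$ over $\mathcal E$. So they can be chosen in $2^{O(k)}$ ways, and for each choice (2.3) leaves at most $n^{\sum(j_S+2)}$ families.

For each pair $\tau,\mathcal E$, put $s=2|\mathcal E|+2k$. Introduce a variable $b$ and a variable $w_S$ for each arc of $\tau$ and each member of $\mathcal E$. Solve the problem
$$
\begin{aligned}
\text{maximize }\quad & b-\sum w_S\,\delta_x(S)\\
\text{subject to }\quad & b\le2k,\qquad w\ge0,\qquad w_S\ge1\ \text{ for } S\in\mathcal E,\\
& \sum w_S\,\delta_\sigma(S)\ge b\ \text{ for all tours }\sigma\text{ with at most } s\text{ steps between atoms of }\mathcal E.
\end{aligned}
\tag{6.1}
$$
This problem is feasible, and its value is at most $2k$. Lemma 6.1 separates its constraints, so the ellipsoid method [11] solves it within the stated time.

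Every feasible solution gives an inequality valid for *all* tours, because a tour with more than $s$ steps between atoms has
$$\sum_{S\in\mathcal E}w_S\,\delta_\sigma(S)\ \ge\ \sum_{S\in\mathcal E}\delta_\sigma(S)\ >\ s-2|\mathcal E|\ =\ 2k\ \ge\ b.$$
So whenever (6.1) has a positive value, we return a cut.

Conversely, suppose that $x$ violates a valid inequality (1.2) with all $w_S\ge1$ and $b\le2k$. Then $\sum_{S\in\mathcal F}\delta(S)<2k$. By Theorem 5.1, for some listed $\tau$, fewer than $120k$ members of $\mathcal F$ fail to be arcs. Let them form $\mathcal E$. This family is nonempty, since $b>0$ and $\tau$ satisfies the inequality. The given coefficients are then a feasible solution of (6.1) with a positive value.

Hence, if none of the problems (6.1) has a positive value, $x$ satisfies all the inequalities in question. □

We do not know whether $N(k)$ can be taken polynomial in $k$, or whether the exponent in Theorem 1.3 can be made independent of $k$.
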